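# Latent Groups from a Single Aggregate: The Sharp Threshold for Composite Quasi-Likelihood Classification in Cointegrated Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many periods are needed to recover the latent groups of an error-correction panel when covariates are observed for all $N$ units but only the cross-sectional sum of the outcomes is observed. The covariates have unit roots and innovations with four moments. The errors are Gaussian. Both may be weakly spatially dependent. There are finitely many groups with distinct long-run slopes, and memberships are i.i.d. and independent of the shocks. We obtain a constant $\alpha^*\in(0,\infty)$ from a variational formula. If $T/N\to\alpha<\alpha^*$, every procedure misclassifies a positive fraction of the units, even when all parameters are known. If $T/N\to\alpha>\alpha^*$, the global maximizer of a penalized composite quasi-likelihood finds the number of groups and every membership with probability approaching one, given only bounds on the parameters and on the number of groups. The constant can be smaller than one. When the number of groups is known, a polynomial-time algorithm classifies exactly once $T/N$ exceeds a sufficiently large constant.

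# 1 Introduction

This paper asks when the group structure of a dynamic panel can be learned from its aggregate. The question comes from Chu (2017), whose composite quasi-likelihood (CQL) averages the residuals over units *before* squaring them. This step reduces $N$ fixed effects to one intercept and an unknown spatial covariance matrix to one variance. It also leaves only $T$ equations from which to learn $N$ memberships.

The simplest case of our model is

$$y_{i,t}=\mu_i+\theta_{0,g_i}^\top x_{i,t}+\epsilon_{i,t},\qquad Y_t:=N^{-1/2}\sum_{i=1}^N y_{i,t},\tag{1.1}$$

where the $x_{i,t}$ are random walks and $g_i\in\{1,\dots,G\}$ is latent. One observes the $x_{i,t}$ and $Y_t$. For example, income may be recorded by district while consumption is recorded only nationally. We find the exact ratio $T/N$ at which all the $g_i$ become recoverable, and we show that a penalized CQL estimator attains it.

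**Heuristics**

Suppose that a candidate grouping is wrong on a small fraction $\delta$ of the units. Its aggregate residual contains a random walk with step variance of order $\delta$. This walk dominates the noise at frequencies below $\sqrt\delta$, so the sample carries about $T\sqrt\delta$ nats of evidence against the candidate. The logarithm of the number of such candidates is only about $N\delta\log(1/\delta)$. Hence, when $T\asymp N$, a nearly correct fit should be exactly correct. With stationary covariates the evidence is of order $T\delta$, and the comparison is reversed.

**Relation to the Existing Works**

Bonhomme and Manresa (2015), Su, Shi, and Phillips (2016) and, for cointegrated panels, Huang, Jin, and Su (2020) classify units from their own outcome series. Those data are far more informative than ours. The unit-root theory of Chu (2017, Theorems 8–10) lets $N/T$ converge and imposes an eigenvalue condition over all partitions. It does not determine which limits of $N/T$ are admissible.

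The aggregation literature, including Pesaran and Smith (1995) and Trapani and Urga (2010), studies how heterogeneity destroys cointegration between aggregates. High-dimensional regressions on unit-root variables, as in Mei and Shi (2024), rely on sparsity. Here all $N$ coefficients may be nonzero.

The closest mathematical results concern random linear estimation. Variational formulas for the mutual information were proved for i.i.d. designs by Reeves and Pfister (2016) and Barbier, Dia, Macris, and Krzakala (2016). They were extended to certain correlated designs by Barbier, Macris, Maillard, and Krzakala (2018), and to stationary Gaussian AR(1) regressors by Tieplova, Lahiry, and Barbier (2025). In the static scalar Gaussian case, our Theorem 1 is the formal unit-root limit of the last formula. These papers take the parameters as known, and at a fixed noise level their estimation error stays positive. With a square i.i.d. Gaussian design, exact recovery of a binary vector requires a signal-to-noise ratio of about $2\log N$ (see Papailiopoulos, 2026). To our knowledge, no threshold for exact recovery at a fixed noise level and $T\asymp N$ was available for integrated regressors.

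Our proofs borrow several ideas. Adding observations one at a time is from Reeves and Pfister (2016), and the adaptive interpolation path is from Barbier and Macris (2019). Gaining regularity at a contact point comes from the Hamilton–Jacobi approach (Chen, Mourrat, and Xia, 2022). The likelihood analysis uses the testing argument of Schwartz (1965) and the coding argument of Barron and Cover (1991).

**Contributions**

Under Assumptions 1–4 below, which allow group-specific dynamics, we prove three results.

First, we compute the uncertainty about the memberships that remains after the aggregate is observed (Theorem 1).

Second, and mainly, we show that the penalized CQL estimator is exact beyond the ratio $\alpha^*$ at which this uncertainty vanishes, and that no procedure is even consistent below it (Theorem 2). Not knowing the slopes, the dynamics, the group shares, the spatial covariances or the number of groups therefore does not move the threshold.

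Third, we give a multiscale convex algorithm that is exact with $O(N)$ periods when $G$ is known (Theorem 3). We do not claim that it reaches $\alpha^*$.

**Outline**

Sections 2–4 give the notation, the model and the estimator. Section 5 states the results, and Section 6 concludes. All proofs are in the Supplemental Material.

# 2 Notations

We write $[G]:=\{1,\dots,G\}$. The lag operator is $\mathsf L$, and $\iota$ is a vector of ones. The norm $\|\cdot\|$ is Euclidean or Frobenius, with inner product $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order. Entropy, differential entropy and mutual information are $H$, $\mathsf h$ and $I$, all in nats. The $N(0,\sigma^2)$ density is $\varphi_\sigma$. Spectral densities are scaled so that the variance is $(2\pi)^{-1}\int_{-\pi}^{\pi}f$. The positive constants $C_0$ and $c_0$ do not depend on $N$ and may change between lines. We abbreviate "with probability approaching one" to "w.p.a.1".

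# 3 Model and Assumptions

Let $y_{i,t}$, $t\in\mathbb Z$, be the causal solution of the autoregressive distributed lag model

$$a_{g_i}(\mathsf L)y_{i,t}=\mu_i+d_{g_i}(\mathsf L)^\top x_{i,t}+\epsilon_{i,t}.\tag{3.1}$$

Here $x_{i,t}\in\mathbb R^{d_x}$, and $a_c,d_c$ are fixed polynomials with $a_c(0)=1$. Put $b_c:=d_c/a_c$. The long-run slopes are $\theta_{0,c}:=b_c(1)$. Let $U$ be the $N\times G$ matrix with entries $\mathbf 1(g_i=c)$. The data are $x_{i,t}$ and $Y_t:=N^{-1/2}\sum_i y_{i,t}$ for $0\le t\le T$.

**Assumption 1** *The number $G\ge2$ is fixed, and the $g_i$ are i.i.d. with probabilities $\pi_c>0$. No $a_c$ vanishes on the closed unit disc, and the $\theta_{0,c}$ are distinct. The $\mu_i$ are uniformly bounded functions of $(i,g_i)$.*

**Assumption 2** *The $x_{i,0}$ are bounded constants, and*
$$\Delta x_{i,t}=\Psi(\mathsf L)\eta_{i,t},\qquad \eta_{i,t}=\sum_{j=1}^N\Gamma_{ij}\xi_{j,t}.$$
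*The $\xi_{j,t}$ are i.i.d. from a fixed law with mean zero, identity covariance and finite fourth moment. The fixed matrix filter $\Psi$ has geometrically decaying coefficients, and $\Psi(1)$ is nonsingular. The matrix $\Gamma$ has bounded absolute column sums and singular values bounded away from $0$ and $\infty$. It is normalized by $\operatorname{tr}\Gamma\Gamma^\top=N$.*

**Assumption 3** *The vectors $\epsilon_t=(\epsilon_{i,t})_{i\le N}$ are i.i.d. $N(0,\Sigma)$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and $N^{-1}\iota^\top\Sigma\iota\to\sigma_\epsilon^2$ and $N^{-1}\operatorname{tr}\Sigma\to s_\epsilon^2$. The arrays $g$, $\xi$ and $\epsilon$ are independent.*

**Assumption 4** *Let $W$ be an independent $N\times G$ standard Gaussian matrix. For every $G\times G$ matrix $R\succeq0$,*
$$h_N(R):=N^{-1}H\big(U\mid \Gamma^\top UR^{1/2}+W\big)\longrightarrow h(R).$$

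Assumptions 2 and 3 allow weak spatial dependence and exclude pervasive common factors. Assumption 4 is automatic when $\Gamma=\mathbb I_N$, because $h_N$ then does not depend on $N$. It always holds along subsequences, since the $h_N$ are uniformly Lipschitz by (A.2) below.

Summing over units gives

$$Y_t=\mu_*+N^{-1/2}\sum_i b_{g_i}(\mathsf L)^\top x_{i,t}+e_t,\qquad e_t:=\sum_c a_c(\mathsf L)^{-1}\big(N^{-1/2}U^\top\epsilon_t\big)_c,\tag{3.2}$$

where $\mu_*$ is a function of $U$ and $|\mu_*|\le C_0\sqrt N$.

# 4 Estimation with Unknown Group Memberships

Fix a bound $\overline G\ge G$ and the lag order $\ell:=\lceil\log^2N\rceil$. For labels $u\in[\overline G]^N$, the composite error is

$$r_t(\psi,u):=\Delta Y_t-\mu-\phi\Big(Y_{t-1}-\frac1{\sqrt N}\sum_i\theta_{u_i}^\top x_{i,t}\Big)-\sum_{j=1}^{\ell}\lambda_j\Delta Y_{t-j}-\frac1{\sqrt N}\sum_i\sum_{j=0}^{\ell}\gamma_{u_i,j}^\top\Delta x_{i,t-j}.\tag{4.1}$$

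The vector $\psi=(\mu,\phi,\theta,\lambda,\gamma,\sigma)$ ranges over the set

$$|\mu|\le B\sqrt N,\quad -\phi,\ \sigma\in[1/B,B],\quad \|\theta_c\|\le B,\quad |\lambda_j|,\ \|\gamma_{c,j}\|\le B(1+j)^{-2}.$$

Let $\widehat\pi(u)$ be the vector of group shares of $u$, and let $|u|$ be its number of nonempty groups. The estimator $(\widehat\psi,\widehat u)$ is any global maximizer of

$$Q(\psi,u):=\sum_{t=\ell+1}^T\log\varphi_\sigma\big(r_t(\psi,u)\big)-NH\big(\widehat\pi(u)\big)-|u|\log^4N.\tag{4.2}$$

**Remark 4.1** The first term is Chu's criterion with common autoregressive coefficients, which is the version computable from our data. The true $a_c$ may still differ across groups. Chu also allows a fitted $\phi$ for each group. That version uses the individual $y_{i,t-1}$, and we make no claim about it. The second term comes from the classification likelihood of Symons (1981).

# 5 Asymptotic Theory

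## 5.1 Information in the Aggregate

Define

$$\Pi:=\operatorname{diag}(\pi)-\pi\pi^\top,\qquad \Omega:=\sigma_\epsilon^2\pi\pi^\top+s_\epsilon^2\Pi,\qquad \mathcal M:=\{M:0\preceq M\preceq\Pi\}.$$

With $z=e^{\mathrm i\omega}$ and $q_c(z):=\Psi(z)^\top b_c(z)$, let

$$f(\omega):=\sum_{c,d}\frac{\Omega_{cd}}{a_c(z)\overline{a_d(z)}},\qquad f_\Delta(\omega):=|1-z|^2f(\omega),\qquad S_M(\omega):=\sum_{c,d}M_{cd}\,\overline{q_c(z)}^{\top}q_d(z).$$

The function $f$ is continuous and positive. Finally, set

$$\mathcal I(M):=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S_M(\omega)}{f_\Delta(\omega)}\Big)d\omega,$$

$$\alpha^*:=\sup_{R\succeq0}\ \inf_{M\in\mathcal M:\ \mathcal I(M)>0}\ \frac{h(R)+\frac12\langle R,M\rangle}{\mathcal I(M)}.\tag{5.1}$$

Write $Y:=(Y_0,\dots,Y_T)$, and let $X:=(\xi_{j,t})_{j\le N,\,t\in\mathbb Z}$, which determines all the covariates.

**Theorem 1 (Residual Uncertainty)** *Let Assumptions 1–4 hold and $T/N\to\alpha\in(0,\infty)$. Then the posterior probability of the true memberships satisfies*
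$$-\frac1N\log\mathbb P(U\mid Y,X)\xrightarrow{p}\mathcal H(\alpha):=\sup_{R\succeq0}\min_{M\in\mathcal M}\Big\{h(R)+\tfrac12\langle R,M\rangle-\alpha\,\mathcal I(M)\Big\}.$$
*Moreover, $0<\alpha^*<\infty$. The limit is positive for $\alpha<\alpha^*$ and zero for $\alpha>\alpha^*$.*

The threshold does not depend on the law of $\xi$ or on the fixed effects.

**Corollary 1** *Under the same assumptions, consider (1.1) with two equally likely groups, $\Gamma=\mathbb I_N$ and $\Psi=\mathbb I_{d_x}$. Let $\varrho:=\|\theta_{0,1}-\theta_{0,2}\|/(4\sigma_\epsilon)$ and $\mathcal Z\sim N(0,1)$. Then*
$$\alpha^*=\sup_{r\ge0}\inf_{0<t\le1}\frac{\mathbb E\log(1+e^{-2r-2\sqrt r\mathcal Z})+rt/2}{\operatorname{arsinh}(\varrho\sqrt t)},\qquad \frac{\log2}{\operatorname{arsinh}\varrho}\le\alpha^*\le\frac{2\sqrt2/e}{\operatorname{arsinh}\varrho}.$$
*In particular, $\alpha^*<1$ when $\|\theta_{0,1}-\theta_{0,2}\|\ge5\sigma_\epsilon$.*

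## 5.2 Unknown Group Membership

**Theorem 2 (Sharp Threshold)** *Let Assumptions 1–4 hold and $T/N\to\alpha\in(0,\infty)$.*

**(a)** *If $\alpha<\alpha^*$, there is $\delta>0$ such that every classifier $\widetilde u(Y,X)\in[\overline G]^N$, including one that uses the true parameters, satisfies w.p.a.1*
$$\min_{\varpi:[\overline G]\to[G]}\#\{i:\varpi(\widetilde u_i)\ne g_i\}\ge\delta N.$$

**(b)** *If $\alpha>\alpha^*$ and $B$ is any sufficiently large constant, then w.p.a.1 $\widehat u$ has exactly $G$ nonempty groups, and these are the true groups. On this event $\widehat\psi$ is, up to relabelling, an 'oracle' estimate, that is, a maximizer of $Q(\cdot,g)$. If $\overline G=G$ and $\pi$ is uniform, both penalties in (4.2) may be omitted.*

**Remark 5.1** Consistent classification and exact classification thus have the same threshold. Under the last condition of Corollary 1, all $N$ individual slopes can be recovered from fewer than $N$ noisy observations of their aggregate.

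## 5.3 Classification in Polynomial Time

For a window $(T_1,T]$ and an integer scale $L$, let $m:=\lfloor(T-T_1)/(2L)\rfloor$ and $t_k:=T_1+2(k-1)L$. The contrasts of a series $z$ are

$$(\mathcal T_Lz)_k:=L^{-3/2}\sum_{j=1}^L\big(z_{t_k+L+j}-z_{t_k+j}\big),\qquad k=1,\dots,m.\tag{5.2}$$

**Algorithm 1.** Take $T_1=0$ and start from any $u\in[G]^N$. For $j=0,\dots,\lceil\log_2N\rceil$, set $\delta=2^{-j}$ and $L=\lceil L_0\delta^{-1/2}\rceil$, and perform two steps.

1. Minimize $\|\mathcal T_L(Y-N^{-1/2}\sum_i\beta_i^\top x_i)\|^2$ over $\beta_i=\vartheta_{u_i}+w_i$, subject to $\|\vartheta_c\|_\infty\le B$, $\|w_i\|_\infty\le2B$ and $\sum_i\|w_i\|_\infty\le2B\delta N$.
2. Choose $G$ of the fitted $\widehat\beta_i$ as centres, so as to minimize the sum of squared distances to the nearest centre. Replace $u$ by the nearest-centre labels.

Each of the $O(\log N)$ rounds consists of one convex quadratic program and $O(N^{G+1})$ further operations.

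**Theorem 3** *Let Assumptions 1–3 hold, let $G$ be known, and let $B\ge\max_c\|\theta_{0,c}\|$. For every sufficiently large $L_0$ there is $\overline\alpha<\infty$ such that Algorithm 1 returns the true groups w.p.a.1 whenever $T/N\to\alpha\in[\overline\alpha,\infty)$.*

# 6 Conclusion

In the model studied here, the aggregate of a cointegrated panel reveals every group membership once $T/N$ exceeds $\alpha^*$, and a penalized CQL estimator recovers them all. Below $\alpha^*$, no method classifies consistently. We leave open the boundary case $\alpha=\alpha^*$ and the smallest ratio attainable in polynomial time.

# Supplemental Material

# A Mathematical Proofs

The standard results (K1)–(K6) are stated in Section A.4. We first remove the dependence of $e_t$ on $U$.

Let $\Omega_N:=N^{-1}U^\top\Sigma U$ and $\overline\Omega_N:=\mathbb E\Omega_N$. Then $\overline\Omega_N\to\Omega\succ0$. The *reference model* is (3.2) with $N^{-1/2}U^\top\epsilon_t$ replaced by $\overline\Omega_N^{1/2}\zeta_t$, where the $\zeta_t$ are i.i.d. $N(0,\mathbb I_G)$ and independent of $(U,X)$. In this model $e$ has a spectral density $f_N$, and $f_N\to f$ uniformly.

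**Lemma 1** *Events in $(U,X,Y)$ that hold w.p.a.1 in the reference model hold w.p.a.1 in the true model. The two log posterior probabilities of $U$ differ by $O_p(1)$ in the true model.*

**Proof.** Changing $g_i$ changes $U^\top\Sigma U$ by at most $C_0(1+\|(\Sigma U)_i\|)$, where $(\Sigma U)_i$ is the $i$th row. The squares of these bounds sum to $O(N)$. By (K3), $\|\Omega_N-\overline\Omega_N\|^2=O_p(1/N)$.

Given $U$, the two spectral densities of $e$ have ratio $1+O(\|\Omega_N-\overline\Omega_N\|)$. The divergence between the two Gaussian laws of $(e_0,\dots,e_T)$ is therefore $O_p(T/N)=O_p(1)$. Hence the joint log likelihood ratio is tight under the true law, which gives contiguity. Contiguity passes to the marginals of $(X,Y)$, so their log likelihood ratio is tight too. The log ratio of the posteriors is the difference of these two quantities. ■

From now on we work in the reference model. Put
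$$\mathsf h_e:=\tfrac12\log(2\pi e)+\frac1{4\pi}\int\log f.$$
By (K1), the vector $(e_0,\dots,e_T)$ has entropy $T\mathsf h_e+o(N)$, and its log density at the realized value is $-T\mathsf h_e+o_p(N)$.

Every linear form $S$ in the $\xi_{j,t}$ satisfies $\mathbb ES^4\le C_0(\mathbb ES^2)^2$. The Paley–Zygmund inequality then gives, for every constant $a$,

$$\mathbb P\big((a+S)^2\ge\tfrac12\mathbb ES^2\big)\ge c_0.\tag{A.1}$$

## A.1 Proofs of Results in Section 5.1

We first study a model with independent blocks. Let $Z:=\Gamma^\top U$, whose entries are bounded. Fix an integer $K$ and a linear map $\mathcal B:\mathbb R^{Kd_x\times G}\to\mathbb R^K$. Let the $\Xi_k$ be independent $N\times Kd_x$ matrices, each holding $K$ periods of the $\xi_{j,t}$. Consider

$$O_k:=\mathcal B\big(N^{-1/2}\Xi_k^\top Z\big)+W_k,\qquad W_k\sim N(0,\mathbb I_K)\text{ i.i.d.}$$

Let $\mathcal D_{n,R}$ consist of $(O_k,\Xi_k)_{k\le n}$ and $ZR^{1/2}+W$. Define

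$$\Lambda_n(R):=-\log\mathbb P(U\mid\mathcal D_{n,R}),\qquad F_n(R):=N^{-1}\mathbb E\Lambda_n(R),$$
$$\widetilde Z:=Z-\mathbb E[Z\mid\mathcal D_{n,R}],\qquad M_n(R):=N^{-1}\mathbb E\widetilde Z^\top\widetilde Z.$$

Then $F_0=h_N$. Also $M_n(R)\in\mathcal M$, because $M_0(0)=\Pi$.

If $V_M$ has i.i.d. $N(0,M)$ rows, put
$$\mathcal J(M):=I(V_M;\mathcal BV_M+W_1)=\tfrac12\log\det\big(\mathbb I+\operatorname{Cov}(\mathcal BV_M)\big).$$
This function is smooth, concave and nondecreasing in $M$. Its conjugate
$$\mathcal J^*(P):=\max_{M\in\mathcal M}\{\mathcal J(M)-\tfrac12\langle P,M\rangle\}$$
is convex.

For $P\succeq0$, let $dS_r=ZP^{1/2}dr+d\mathsf W_r$, with $\mathsf W$ a standard Brownian motion. By sufficiency, adjoining $(S_r)_{r\le s}$ to $\mathcal D_{n,R}$ is equivalent to observing $\mathcal D_{n,R+sP}$. Thus $M_n$ is nonincreasing in $R$. Taking expectations in (K5) gives

$$F_n(R)-F_n(R+sP)=\frac12\int_0^s\langle P,M_n(R+rP)\rangle\,dr.\tag{A.2}$$

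The matrix $N^{-1/2}\Xi_{n+1}^\top\widetilde Z$ has uncorrelated rows with covariance $M_n(R)$. Since Gaussian laws maximize entropy at a given covariance,

$$0\le N\big(F_n(R)-F_{n+1}(R)\big)=I(U;O_{n+1}\mid\Xi_{n+1},\mathcal D_{n,R})\le\mathcal J(M_n(R))\le C_0.\tag{A.3}$$

In the next two lemmas, $n=O(N)$ and $R$ is bounded. Both may vary with $N$.

**Lemma 2** $\Lambda_n(R)=NF_n(R)+O_p(\sqrt N)$.

**Proof.** Stack the noisy observations as $y=\mathcal A(U)+\overline W$, a vector of dimension $O(N)$. The linear map $\mathcal A$ depends on $\Xi=(\Xi_k)$, and its operator norm $\mathsf a$ is $O_p(1)$ by (K2). Let $J(y):=\log p(y\mid\Xi)$. Up to a constant,
$$\Lambda_n(R)=-\log\mathbb P(U)+\tfrac12\|\overline W\|^2+J(y).$$
The first two terms have variance $O(N)$.

Condition on $\Xi$. We have $\nabla J=-\mathbb E[\overline W\mid y,\Xi]$, so $\mathbb E\|\nabla J\|^2\le C_0N$. We also have $\nabla^2J\succeq-\mathbb I$. Resampling $g_i$ adds to $U$ a matrix $E_i$ supported on row $i$, with $\|E_i\|^2\le2$, and
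$$J(y)-J(y+\mathcal AE_i)\le-\langle\mathcal A^\top\nabla J(y),E_i\rangle+\mathsf a^2.$$
Square the positive parts and sum over $i$. Then (K3) gives $\operatorname{Var}(J\mid\Xi)\le C_0N(1+\mathsf a^4)$.

It remains to treat $\mathbb E[\Lambda_n(R)\mid\Xi]$, which is the conditional entropy at a fixed design. Deleting $O_k$ gives a quantity free of $\Xi_k$. It raises the entropy by an amount between $0$ and $\frac12\mathbb E[\|\mathcal B(N^{-1/2}\Xi_k^\top Z)\|^2\mid\Xi]$. This bound has a bounded second moment. By (K3), the variance of $\mathbb E[\Lambda_n(R)\mid\Xi]$ is $O(N)$. ■

**Lemma 3** *Let $s:=N^{-1/4}$. If $\operatorname{tr}[M_n(R)-M_n(R+s\mathbb I)]\to0$, then*
$$N\big(F_n(R)-F_{n+1}(R)\big)=\mathcal J(M_n(R))+o(1).$$

**Proof.** We may assume that $M_n(R)\to M$. Write $\mathcal D:=\mathcal D_{n,R}$.

Fix $0\preceq P\preceq\mathbb I$, and let $\widetilde Z_r$ be the estimation error after $S$ has also been observed up to time $r$. Uniformly in $r\le s$,
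$$\mathbb E\|\widetilde Z_r-\widetilde Z\|^2=N\operatorname{tr}[M_n(R)-M_n(R+rP)]=o(N).$$
The stochastic integral in (K5) is $O_p(\sqrt{Ns})$. Therefore
$$\Lambda_n(R)-\Lambda_n(R+sP)=\tfrac s2\langle P,\widetilde Z^\top\widetilde Z\rangle+o_p(Ns).$$
By Lemma 2 and (A.2), the left side also equals $\frac12Ns\langle P,M\rangle+o_p(Ns)$. As $P$ is arbitrary, $N^{-1}\widetilde Z^\top\widetilde Z\xrightarrow{p}M$.

Let $\overline\lambda$ be the largest eigenvalue of $\operatorname{Cov}(\operatorname{vec}Z\mid\mathcal D)$. Given an additional observation of $\sqrt sZ$ in standard Gaussian noise, the best linear update reduces the conditional mean squared error by at least $s\overline\lambda^2/(1+s\overline\lambda)\ge\overline\lambda-1/s$. The hypothesis therefore gives $\mathbb E\overline\lambda=o(N)$.

Draw $U'$ independently from $\mathbb P(\cdot\mid\mathcal D)$, and define $\widetilde Z'$ from it. For any columns $c$ and $d$,
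$$\mathbb E\langle\widetilde Z_c,\widetilde Z'_d\rangle^2\le C_0N\,\mathbb E\overline\lambda=o(N^2).$$
Put $V:=N^{-1/2}\Xi_{n+1}^\top\widetilde Z$ and $V':=N^{-1/2}\Xi_{n+1}^\top\widetilde Z'$. The entries of $\widetilde Z$ and $\widetilde Z'$ are bounded. Lyapunov's theorem, applied conditionally on them, shows that $(V,V')$ converges in law to two independent copies of $V_M$.

The information in (A.3) is the divergence between the laws of $(U,O_{n+1},\Xi_{n+1},\mathcal D)$ and $(U',O_{n+1},\Xi_{n+1},\mathcal D)$. One measurable map sends these to $(V,\mathcal BV+W_{n+1})$ and $(V',\mathcal BV+W_{n+1})$, respectively. By (K4), the lower limit of the information is at least $\mathcal J(M)$. The reverse inequality is (A.3). ■

**Lemma 4** *If $n/N\to a>0$, then*
$$F_n(0)\to\sup_{P\succeq0}\{h(aP)-a\mathcal J^*(P)\}=\sup_{R\succeq0}\min_{M\in\mathcal M}\{h(R)+\tfrac12\langle R,M\rangle-a\mathcal J(M)\}.$$

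**Proof.** The equality follows on putting $R=aP$.

STEP 1 (lower bound). Fix $P$. The function $v_j(r):=\frac12\langle P,M_j(rP)\rangle$ is bounded and nonincreasing. By (A.3), the definition of $\mathcal J^*$, and (A.2),
$$F_{j+1}(rP)\ge F_j\big((r+\tfrac1N)P\big)-\tfrac1N\mathcal J^*(P)-\tfrac1N\big[v_j(r)-v_j(r+\tfrac1N)\big].$$
Put $r=r'+(n-1-j)/N$, sum over $0\le j<n$, and average over $r'\in[0,N^{-1/2}]$. Each bracket has average $O(N^{-1/2})$. Since $F_n(0)\ge F_n(r'P)$, we obtain $F_n(0)\ge h(aP)-a\mathcal J^*(P)-o(1)$.

STEP 2 (upper bound). Let $s:=N^{-1/4}$ and
$$\overline F_j(R):=\max_{r\ge0}\big\{F_j(R+r\mathbb I)-N^{1/8}(r-N^{-1/16})^2\big\}.$$
By (A.2), $F_j(R+r\mathbb I)$ is $\frac12$-Lipschitz in $r$. Every maximizer therefore lies within $N^{-1/8}$ of $N^{-1/16}$, and so exceeds $2s$ for large $N$. It also follows that $\overline F_j-F_j\to0$ uniformly.

We construct a path backwards from $R_n:=0$. Given $R_{j+1}$, let $r$ attain $\overline F_{j+1}(R_{j+1})$, and put
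$$R':=R_{j+1}+r\mathbb I,\qquad P_j:=2\nabla\mathcal J(M_j(R'))\succeq0,\qquad R_j:=R_{j+1}+P_j/N.$$
The $P_j$ and the path are bounded. Maximality of $r$, together with $|F_j-F_{j+1}|\le C_0/N$, gives
$$F_j(R'+2s\mathbb I)+F_j(R'-2s\mathbb I)-2F_j(R')\le8N^{1/8}s^2+C_0/N.$$
By (A.2) and monotonicity, the left side is at least $\frac s2\operatorname{tr}[M_j(R')-M_j(R'+s\mathbb I)]$. This trace is therefore $O(N^{-1/8})$, uniformly in $j$.

Apply Lemma 3 along the worst choice of $j$, and then use (A.2). Uniformly in $j$,
$$\begin{aligned}F_{j+1}(R')&\le F_j(R')-\tfrac1N\mathcal J(M_j(R'))+o(\tfrac1N)\\&\le F_j(R'+\tfrac1NP_j)-\tfrac1N\big[\mathcal J(M_j(R'))-\tfrac12\langle P_j,M_j(R')\rangle\big]+o(\tfrac1N).\end{aligned}$$
By concavity of $\mathcal J$, the bracket equals $\mathcal J^*(P_j)$. Subtracting the quadratic term from both sides yields
$$\overline F_{j+1}(R_{j+1})\le\overline F_j(R_j)-\mathcal J^*(P_j)/N+o(1/N).$$
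Sum over $j$, and apply Jensen's inequality with $\overline P:=n^{-1}\sum_jP_j$. This gives
$$F_n(0)\le h_N\big(\tfrac nN\overline P\big)-\tfrac nN\mathcal J^*(\overline P)+o(1).$$
The claim follows because $h_N\to h$ uniformly on bounded sets. ■

**Proof of Theorem 1.**

STEP 1 (reduction to blocks). By (3.2),
$$\Delta Y_t=\sum_cq_c(\mathsf L)^\top\Big(N^{-1/2}\sum_jZ_{jc}\xi_{j,t}\Big)+\Delta e_t.$$
This is a causal filter of $(\xi,\zeta)$ with geometrically decaying coefficients. Divide time into $n:=\lfloor T/K\rfloor$ blocks of length $K$. From each $\Delta Y_t$, delete the shocks dated before its block, and replace $\overline\Omega_N$ by $\Omega$. For large $N$, the average mean square of this change is at most $C_0/K$.

Now add independent $N(0,\tau)$ variables $w_t$. Call the result $O$, and call its part that does not involve $\xi$ the noise $\mathsf n$. After each block is whitened, $O$ is the block model studied above. We show that $O$ and $Y$ carry almost the same information.

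Put $\varepsilon:=\frac12\log(1+C_0/(K\tau))$. The Gaussian entropy bound gives
$$I(U;O\mid Y,X)\le\mathsf h(O-\Delta Y)-\mathsf h(w)\le T\varepsilon.$$
Similarly, $\mathsf h(Y\mid O,X)\le\mathsf h(w)+T\varepsilon+O(\log N)$, where the last term covers $Y_0$ and the incomplete block. In the other direction,
$$\mathsf h(Y\mid O,X,U)=\mathsf h(e)+\mathsf h(\mathsf n\mid e)-\mathsf h(\mathsf n)\ge\mathsf h(e)+\mathsf h(w)-\mathsf h(\mathsf n).$$
Hence
$$I(U;Y\mid O,X)\le T\varepsilon+\mathsf h(\mathsf n)-\mathsf h(e)+O(\log N).$$

The covariance of a block of $\mathsf n$ is dominated by the Toeplitz matrix of $f_\Delta+\tau$. Also $\int\log f_\Delta=\int\log f$. Let $N\to\infty$ and then $K\to\infty$. By (K1), the sum of the two conditional informations, divided by $T$, has upper limit at most
$$\varepsilon_\tau:=\frac1{4\pi}\int\log(1+\tau/f_\Delta).$$
By dominated convergence, $\varepsilon_\tau\to0$ as $\tau\downarrow0$.

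The negative part of a log likelihood ratio has mean at most one. Comparing both posteriors with $\mathbb P(U\mid Y,O,X)$ therefore gives
$$\mathbb E\big|\log\mathbb P(U\mid Y,X)-\log\mathbb P(U\mid O,X)\big|\le I(U;O\mid Y,X)+I(U;Y\mid O,X)+4.\tag{A.4}$$

STEP 2 (the limit). With Gaussian input $V_M$, the covariance of an unwhitened block differs from the Toeplitz matrix of $S_M+f_\Delta+\tau$ by a semidefinite matrix of bounded trace. By (K1), as $K\to\infty$,
$$K^{-1}\mathcal J(M)\to\frac1{4\pi}\int\log\Big(1+\frac{S_M}{f_\Delta+\tau}\Big).$$
The convergence is uniform on $\mathcal M$, since the functions are equi-Lipschitz for fixed $\tau$. The limit is within $\varepsilon_\tau$ of $\mathcal I(M)$. Combine Lemma 2, Lemma 4 with $a=\alpha/K$, and (A.4). Letting $K\to\infty$ and then $\tau\downarrow0$ proves the convergence. In particular, $\mathcal H\ge0$.

STEP 3 (the threshold). Taking $R=0$ in (5.1) shows that $\alpha^*>0$.

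For a general $R$, let $v$ minimize $v^\top Rv$ among the differences of two distinct coordinate vectors, and put $r:=v^\top Rv$. Multiply the observation in Assumption 4 by $(\Gamma^\top)^{-1}$, and classify each row by the nearest mean. Each row errs with probability at most $Ge^{-c_0r}$. Fano's inequality then gives $h(R)\le C_0e^{-c_1r}$ for some $c_1>0$.

For $0<t\le t_0:=\min_c\pi_c^2$, the matrix $tvv^\top$ lies in $\mathcal M$. Since the $q_c(1)$ are distinct, the frequencies $|\omega|\le c_0\sqrt t$ give $\mathcal I(tvv^\top)\ge c_0\sqrt t$. With $t=t_0e^{-c_1r}$, the ratio in (5.1) is at most $C_0(1+r)e^{-c_1r/2}$. Thus $\alpha^*<\infty$.

If $\alpha>\alpha^*$, then (5.1) gives $\mathcal H(\alpha)\le0$. If $\alpha<\alpha^*$, choose $R$ for which the infimum in (5.1) exceeds $\alpha$. Then $h(R)>0$, since otherwise letting $t\downarrow0$ above would make the infimum zero. The continuous function $h(R)+\frac12\langle R,M\rangle-\alpha\mathcal I(M)$ is therefore positive on the compact set $\mathcal M$. Hence $\mathcal H(\alpha)>0$. ■

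**Proof of Corollary 1.** Here $\mathcal M=\{t\Pi:0\le t\le1\}$ and $f=\sigma_\epsilon^2$. With $r:=\langle R,\Pi\rangle$, $h(R)$ is the entropy of a fair sign given $\pm\sqrt r+\mathcal Z$, which is the stated expectation. The identity $(2\pi)^{-1}\int\log(2\cosh a-2\cos\omega)\,d\omega=a$, valid for $a\ge0$, gives $\mathcal I(t\Pi)=\operatorname{arsinh}(\varrho\sqrt t)$.

Taking $r=0$ gives the lower bound. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\log2$, so $h(R)\le e^{-r/2}\log2$. Take $t=e^{-r/2}$ and use $\operatorname{arsinh}(\varrho\sqrt t)\ge\sqrt t\operatorname{arsinh}\varrho$. The upper bound follows from $\max_r(\log2+r/2)e^{-r/4}=2\sqrt2/e$. Finally, $\operatorname{arsinh}(5/4)>1.047>2\sqrt2/e$. ■

## A.2 Proofs of Results in Section 5.2

The functions $\log f_N$ extend analytically to a fixed annulus, on which they are uniformly bounded. Their Fourier coefficients $k_j$ thus decay geometrically, uniformly in $N$. Put $A_N(z):=\exp(-\sum_{j\ge1}k_jz^j)$. Then $\nu_t:=A_N(\mathsf L)e_t$ is the innovation of $e$. It is $N(0,\sigma_N^2)$, and $\frac12\log(2\pi e\sigma_N^2)\to\mathsf h_e$.

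Apply $A_N(\mathsf L)$ to (3.2), and write
$$A_N(z)=A_N(1)z+(1-z)\Big(1-\sum_{j\ge1}\lambda_jz^j\Big),\qquad A_N(z)b_c(z)=A_N(1)\theta_{0,c}+(1-z)\sum_{j\ge0}\gamma_{c,j}z^j.$$
This expresses $\nu_t$ in the form (4.1), with infinitely many lags and $\phi=-A_N(1)$. Truncate at $\ell$ and set $\sigma=\sigma_N$. The resulting $\psi^\circ$ is admissible for large $B$. The truncation error is smaller in mean square than every power of $1/N$.

With $w(u):=\exp\{-NH(\widehat\pi(u))\}$, it follows that

$$Q^\circ:=Q(\psi^\circ,g)=\sum_{t>\ell}\log\varphi_{\sigma_N}(\nu_t)+\log w(g)-G\log^4N+o_p(1)=-T\mathsf h_e-NH(\pi)+o_p(N).\tag{A.5}$$

For a candidate $\kappa=(\psi,u)$, define
$$D(\kappa):=N^{-1}\sum_i\|\theta_{u_i}-\theta_{0,g_i}\|^2.$$
Let $\overline x_{i,t}:=\Psi(1)\sum_{s=1}^t\eta_{i,s}$. Substituting (3.2) into (4.1) and using the Beveridge–Nelson decomposition gives

$$r_t(\kappa)=k_*+\rho(\mathsf L)e_t+\frac{\phi}{\sqrt N}\sum_i(\theta_{u_i}-\theta_{0,g_i})^\top\overline x_{i,t}+\frac1{\sqrt N}\sum_i\sum_{j\ge0}\chi_{i,j}^\top\eta_{i,t-j}.\tag{A.6}$$

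Here $k_*$ does not vary with $t$. The coefficients depend only on $(\kappa,U)$, and they satisfy $\rho_0=1$ and $|\rho_j|+\|\chi_{i,j}\|\le C_0(1+j)^{-2}$.

We use three properties of the contrasts (5.2).

- The operator $\mathcal T_L$ annihilates constants and has operator norm $\sqrt2/L$.
- Consequently, a contrast of a stationary series with bounded spectral density has variance at most $C_0L^{-2}$.
- The $k$th contrast of a random walk weights the step at time $t_k+s$ by $L^{-3/2}\min(s-1,\,2L+1-s)$, for $1\le s\le2L$. The squares of these weights sum to a number in $[2/3,1]$.

For a window $(T_1,T]$ with $T_1\ge\ell$, let $\mathcal G$ be generated by $U$ and $(\xi_t,e_t)_{t\le T_1}$. Define
$$\mathcal R(\kappa):=\prod_{T_1<t\le T}\frac{\varphi_\sigma(r_t(\kappa))}{\varphi_{\sigma_N}(\nu_t)},\qquad \mathcal E_L:=\Big\{\sum_{j\ge0}(1+j)^{-2}\|\mathcal T_L\mathsf L^je\|\le\sqrt m\,L^{-7/8}\Big\}.$$
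Markov's inequality gives $\mathbb P(\mathcal E_L^c)\le C_0L^{-1/8}$.

**Lemma 5** *For every fixed candidate, $\mathbb E[\mathcal R(\kappa)\mid\mathcal G]=1$. There is a constant $C_1$ such that, whenever $D(\kappa)\ge C_1L^{-7/4}$,*
$$\mathbb E[\mathcal R(\kappa)\mathbf 1(\mathcal E_L)\mid\mathcal G]\le e^{-c_0m}.$$
*The constants do not depend on $\kappa$, $L$ or $T_1$.*

**Proof.** Given $(\mathcal G,X)$, the denominator of $\mathcal R$ is the density of $(e_t)_{T_1<t\le T}$. The numerator is also a density, because $\rho_0=1$. Thus $\mathcal R$ defines a new conditional law. Under it, the future $\xi$ keep their distribution, and the $r_t$ are i.i.d. $N(0,\sigma^2)$ and independent of them. We bound the probability of $\mathcal E_L$ under this law.

Condition on all the $r_t$ and on $\xi$ up to time $t_k$. By (A.6), $(\mathcal T_L\rho(\mathsf L)e)_k$ is then a constant plus a linear form in the next $2L$ periods of $\xi$. The random-walk part of this form has standard deviation at least $c_0\sqrt{D(\kappa)}$. The remaining part has standard deviation at most $C_0/L$. For large $C_1$, the form therefore has variance at least $c_0D(\kappa)$.

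By (A.1), each squared contrast exceeds $c_0D(\kappa)$ with conditional probability at least $c_0$. Apply Azuma's inequality to the indicators of these events. Outside an event of probability $e^{-c_0m}$,
$$\|\mathcal T_L\rho(\mathsf L)e\|^2\ge c_0mD(\kappa).$$
On $\mathcal E_L$, the left side is at most $C_0mL^{-7/4}$. The two bounds are incompatible when $C_1$ is large. ■

**Proof of Theorem 2.** (a) For each value of the data, at most $G^{\overline G}(eG/\delta)^{\delta N}$ membership vectors violate the stated inequality. The probability of a violation is therefore at most
$$\mathbb P\big(\mathbb P(U\mid Y,X)>e^{-N\mathcal H(\alpha)/2}\big)+G^{\overline G}(eG/\delta)^{\delta N}e^{-N\mathcal H(\alpha)/2}.$$
By Theorem 1, this tends to zero for small $\delta$.

(b) Let $\mathcal N$ be a deterministic net of the parameter set with coordinatewise mesh $N^{-10}$. It can be chosen with $\log|\mathcal N|\le C_0\log^3N$. W.p.a.1 all observations are bounded by $N^2$, and rounding $\psi$ to $\mathcal N$ then changes $Q$ by $o(1)$. The rounded estimate $\check\kappa=(\check\psi,\widehat u)$ thus satisfies
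$$Q(\check\kappa)\ge Q^\circ-1\quad\text{w.p.a.1}.\tag{A.7}$$
All sums over candidates below run over $\mathcal N\times[\overline G]^N$.

We have $w(u)=\prod_i\widehat\pi_{u_i}(u)$. Summing separately over each possible vector of shares gives, for every $\varpi:[\overline G]\to[G]$ and $u'\in[G]^N$,

$$\sum_uw(u)\le(N+1)^{\overline G},\qquad\sum_{u:\ \varpi\circ u=u'}w(u)\le(N+1)^{\overline G}w(u').\tag{A.8}$$

For the second bound, note that at fixed shares $w(u)/w(u')$ is a product of conditional probabilities of $u_i$ given $u_i'$.

STEP 1: $D(\check\kappa)\xrightarrow{p}0$. Choose $\alpha_1\in(\alpha^*,\alpha)$ and $T_1:=\lfloor\alpha_1N\rfloor$. Put $Y^{(1)}:=(Y_0,\dots,Y_{T_1})$ and
$$\mathcal L(\kappa):=w(u)\prod_{\ell<t\le T_1}\varphi_\sigma(r_t(\kappa)),\qquad\mathcal S:=\sum_\kappa\mathcal L(\kappa).$$
Multiply $\mathcal S$ by standard Cauchy densities evaluated at $Y_0,\dots,Y_\ell$. By (A.8), the product integrates over $Y^{(1)}$ to at most $|\mathcal N|(N+1)^{\overline G}$. The Cauchy factors have product $e^{-o_p(N)}$. Markov's inequality therefore gives $\mathcal S\le e^{o_p(N)}p(Y^{(1)}\mid X)$.

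By Bayes' rule and Theorem 1, applied with $T_1$ periods,
$$p(Y^{(1)}\mid X)=\frac{\mathbb P(U)\,p(e_0,\dots,e_{T_1})}{\mathbb P(U\mid Y^{(1)},X)}=\exp\{-NH(\pi)-T_1\mathsf h_e+o_p(N)\}.$$
This is the only place where $\alpha>\alpha^*$ is used.

Fix $\delta>0$ and a constant $L$ with $C_1L^{-7/4}\le\delta$. Each $\mathcal L(\kappa)$ is $\mathcal G$-measurable. By Lemma 5 and Markov's inequality, w.p.a.1,
$$\mathbf 1(\mathcal E_L)\sum_{D(\kappa)\ge\delta}\mathcal L(\kappa)\mathcal R(\kappa)\le\mathcal Se^{-c_0m/2}.$$
Multiply by $\prod_{t>T_1}\varphi_{\sigma_N}(\nu_t)=\exp\{-(T-T_1)\mathsf h_e+o_p(N)\}$, and use (A.5). On $\mathcal E_L$ we obtain
$$\max_{D(\kappa)\ge\delta}Q(\kappa)\le Q^\circ-c_0m/2+o_p(N).$$
Since $m\asymp N$, (A.7) gives $\limsup\mathbb P(D(\check\kappa)\ge\delta)\le C_0L^{-1/8}$. Now let $L\to\infty$.

STEP 2: no fitted group mixes two true groups. Take $T_1:=\ell$. By (A.5), uniformly in $\kappa$,

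$$e^{Q(\kappa)-Q^\circ}=(1+o_p(1))\,\frac{w(u)}{w(g)}\,\mathcal R(\kappa)\,e^{-(|u|-G)\log^4N}.\tag{A.9}$$

Let $\varpi_\psi(c)$ be the index of a true slope nearest to $\theta_c$, and put $k(\kappa):=\#\{i:\varpi_\psi(u_i)\ne g_i\}$. The true slopes are distinct, so $D(\kappa)\ge c_0k(\kappa)/N$. By Step 1, $k(\check\kappa)=o_p(N)$.

Work on the event that every true group has at least $N\pi_c/2$ members, and fix a small $\delta>0$. Changing $k\le\delta N$ labels of $g$ changes $\log w$ by at most $C_0k$. By (A.8), for $1\le k\le\delta N$,

$$\sum_{k(\kappa)=k}\frac{w(u)}{w(g)}\le\exp\{C_0k\log(eN/k)+C_0\log^3N\}.\tag{A.10}$$

Let $L_k$ be the power of two in $[(N/k)^{2/3},2(N/k)^{2/3})$. Then $L_k^{-7/4}\le(k/N)^{7/6}$. For small $\delta$, Lemma 5 thus applies at scale $L_k$ to every candidate with $k(\kappa)=k$, and $m\ge c_0N^{1/3}k^{2/3}$. This dominates the exponent in (A.10). Hence
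$$\mathbb E\Big[\sum_{1\le k\le\delta N}\mathbf 1(\mathcal E_{L_k})\sum_{k(\kappa)=k}\frac{w(u)}{w(g)}\mathcal R(\kappa)\ \Big|\ \mathcal G\Big]\le e^{-c_0N^{1/3}}.$$
The scales used are powers of two no smaller than $\delta^{-2/3}$. All the events $\mathcal E_{L_k}$ therefore hold with probability at least $1-C_0\delta^{1/12}$. By Markov's inequality, (A.7) and (A.9),
$$\limsup\mathbb P\big(k(\check\kappa)\ge1\big)\le C_0\delta^{1/12}.$$
Letting $\delta\downarrow0$ shows that $\widehat u$ refines the true partition w.p.a.1.

STEP 3: no true group is split. By (A.8) and Lemma 5, the sum of $w(u)\mathcal R(\kappa)/w(g)$ over the candidates with $k(\kappa)=0$ has mean at most $e^{C_0\log^3N}$. By Markov's inequality and (A.9), w.p.a.1 every such candidate with $|u|>G$ has $Q(\kappa)\le Q^\circ-\frac12\log^4N$. By (A.7), $|\widehat u|=G$, so $\widehat u$ is the true partition. The oracle statement follows at once.

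Finally, suppose that $\overline G=G$ and $\pi$ is uniform. Repeat Steps 1 and 2 with $w\equiv G^{-N}$ and without the last penalty. The first bound in (A.8) still holds. For $k(\kappa)\le\delta N$, the map $\varpi_\psi$ is onto and hence bijective, so the second bound holds too. Step 3 is not needed. ■

## A.3 Proof of the Result in Section 5.3

**Proof of Theorem 3.** Condition on memberships with at least $N\pi_c/2$ units in each group. Take $\alpha\ge1$, and let $\varsigma\in(0,1)$ be a small constant. In this proof, $C_0$ and $c_0$ do not depend on $\alpha$, $L_0$ or $\varsigma$.

We show that, w.p.a.1, every round that starts with at most $\delta N$ errors, up to relabelling, ends with at most $\delta N/2$. This suffices, because $\delta=1$ in the first round and $\delta N/2<1$ in the last.

STEP 1 (noise). The series $z:=Y-N^{-1/2}\sum_i\theta_{0,g_i}^\top x_i$ is a constant plus a stationary linear process with bounded spectral density. The covariance matrix of $\mathcal T_Lz$ therefore has operator norm at most $C_0L^{-2}$. The innovations have bounded fourth moments, so the quadratic form $\|\mathcal T_Lz\|^2$ has variance at most $C_0mL^{-4}$. Hence $\|\mathcal T_Lz\|^2\le C_0mL^{-2}$ outside an event of probability $C_0/m$.

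If the round starts with at most $\delta N$ errors, the true slopes are feasible in its first step. The error $v_i:=\widehat\beta_i-\theta_{0,g_i}$ then satisfies

$$\Big\|\mathcal T_L\sum_iv_i^\top x_i\Big\|\le2\sqrt N\|\mathcal T_Lz\|\le C_0\sqrt{mN}/L.\tag{A.11}$$

Moreover, $v_i=\upsilon_{g_i}+w_i'$ for some group vectors $\upsilon_c$, where the $w_i'$ are bounded and $\sum_i\|w_i'\|\le C_0\delta N$.

STEP 2 (design). Let $\mathcal V$ be the set of all $v$ of this form with $\|v\|^2\ge\varsigma\delta N$. It does not depend on the current labels. On $\mathcal V$,
$$\sqrt N\|\upsilon\|\le C_0(\|v\|+\|w'\|)\le C_0\varsigma^{-1/2}\|v\|,\qquad\|w'\|_{4/3}\le C_0(\delta N)^{3/4}.$$

Define the matrix $A$ by $Av:=\mathcal T_L\sum_iv_i^\top\overline x_i$. Its rows $A_k$ are i.i.d. By (A.1), $\mathbb P(|\langle A_1,v\rangle|\ge c_0\|v\|)\ge c_0$. The vector $\overline A$ in (K6) has entries with bounded fourth moments, and its sums over the true groups have mean square at most $C_0N$. Hölder's inequality gives
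$$\mathbb E\sup_{v\in\mathcal V}\frac{\langle\overline A,v\rangle}{\|v\|}\le C_0\varsigma^{-1/2}+C_0\frac{N^{1/4}(\delta N)^{3/4}}{(\varsigma\delta N)^{1/2}}\le C_0\varsigma^{-1/2}N^{1/2}\delta^{1/4}.$$

Since $m\ge c_0\alpha N\delta^{1/2}/L_0$, this is a small multiple of $\sqrt m$ once $\alpha\ge\overline\alpha:=C_0L_0/\varsigma$. By (K6), $\|Av\|\ge c_0\sqrt m\|v\|$ on $\mathcal V$, outside an event of probability $e^{-c_0m}$.

Up to constants in $t$, the difference $x_{i,t}-\overline x_{i,t}$ is a geometrically decaying filter of $\eta$. Apply (K2) to the shocks dated $|t|\le T$, noting that earlier shocks are exponentially negligible. W.p.a.1 the $T\times Nd_x$ matrix of this filter has operator norm at most $C_0\sqrt T$. Its contribution to the left side of (A.11) is then at most $C_0\sqrt{m/L}\,\|v\|$, which is absorbed when $L_0$ is large.

If the error $v$ were in $\mathcal V$, (A.11) would now give $\|v\|^2\le C_0\delta N/L_0^2$. This is impossible when $L_0^2>C_0/\varsigma$. Thus $\|v\|^2<\varsigma\delta N$. In every round $m$ is at least of order $\sqrt N$, so the failure probabilities sum to $o(1)$.

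STEP 3 (rounding). In each true group, take as centre the $\widehat\beta_i$ nearest to the true slope. This choice has cost at most $4\|v\|^2$. The centres $\widetilde\beta_i$ assigned by the algorithm therefore satisfy
$$\sum_i\|\widetilde\beta_i-\theta_{0,g_i}\|^2\le9\varsigma\delta N.$$
For small $\varsigma$, each true slope has its own centre within one third of the minimal separation between slopes. Every misclassified unit then contributes at least $c_0$ to the sum, so there are at most $\delta N/2$ such units. Choosing $\varsigma$, then $L_0$, and then $\overline\alpha$ completes the proof. ■

## A.4 Known Results

**(K1)** (Szegő.) If $f$ is continuous and positive, its $n\times n$ Toeplitz matrix has log determinant $n(2\pi)^{-1}\int\log f+o(n)$.

**(K2)** (Yin, Bai, and Krishnaiah, 1988.) Let an $n\times N$ matrix have i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. If $n/N$ has a finite positive limit, its operator norm is $(1+o_p(1))(\sqrt n+\sqrt N)$.

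**(K3)** (Boucheron, Lugosi, and Massart, 2013, Chapter 3.) For a function $F$ of independent arguments, $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_iF$. The $i$th term equals $\mathbb E(F-F^{(i)})_+^2$, where $F^{(i)}$ resamples argument $i$. It is at most $\mathbb E(F-F_i)^2$ for any $F_i$ free of that argument. It is at most $\mathbb E\|\nabla_iF\|^2$ if that argument is a standard Gaussian vector.

**(K4)** (Dupuis and Ellis, 1997.) Kullback–Leibler divergence does not increase under measurable maps. It is jointly lower semicontinuous under weak convergence.

**(K5)** (Duncan, 1970; pathwise form in Venkat and Weissman, 2012.) Let $z$ take finitely many values, let $dS_r=z\,dr+d\mathsf W_r$ with $\mathsf W$ independent of $z$, and let $\widehat z_r$ be the posterior mean. The log ratio of the posterior to the prior probability of the true $z$ at time $s$ is
$$\frac12\int_0^s\|z-\widehat z_r\|^2dr+\int_0^s\langle z-\widehat z_r,d\mathsf W_r\rangle.$$

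**(K6)** (Mendelson's small-ball bound; Tropp, 2015, Proposition 5.1.) Let $A$ have i.i.d. rows $A_1,\dots,A_m$, and let $\overline A:=m^{-1/2}\sum_k\pm A_k$ with independent fair signs. For any set $E$ and $a,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{v\in E}\|Av\|\ge a\sqrt m\inf_{v\in E}\mathbb P(|\langle A_1,v\rangle|\ge2a)-2\,\mathbb E\sup_{v\in E}\langle\overline A,v\rangle-at.$$

# References

Barbier, J., M. Dia, N. Macris, and F. Krzakala (2016). The mutual information in random linear estimation. arXiv:1607.02335.

Barbier, J., and N. Macris (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields* 174.

Barbier, J., N. Macris, A. Maillard, and F. Krzakala (2018). The mutual information in random linear estimation beyond i.i.d. matrices. arXiv:1802.08963.

Barron, A., and T. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

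Bonhomme, S., and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chen, H.-B., J.-C. Mourrat, and J. Xia (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5.

Chu, B. (2017). Composite quasi-likelihood estimation of dynamic panels with group-specific heterogeneity and spatially dependent errors. arXiv:1704.06613.

Duncan, T. (1970). On the calculation of mutual information. *SIAM Journal on Applied Mathematics* 19.

Dupuis, P., and R. Ellis (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Huang, W., S. Jin, and L. Su (2020). Identifying latent grouped patterns in cointegrated panels. *Econometric Theory* 36.

Mei, Z., and Z. Shi (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics* 242.

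Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

Pesaran, M. H., and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68.

Reeves, G., and H. Pfister (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

Su, L., Z. Shi, and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84.

Symons, M. (1981). Clustering criteria and multivariate normal mixtures. *Biometrics* 37.

Tieplova, D., S. Lahiry, and J. Barbier (2025). Information-theoretic limits and approximate message-passing for high-dimensional time series. arXiv:2501.13625.

Trapani, L., and G. Urga (2010). Micro versus macro cointegration in heterogeneous panels. *Journal of Econometrics* 155.

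Tropp, J. (2015). Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*. Birkhäuser.

Venkat, K., and T. Weissman (2012). Pointwise relations between information and estimation in Gaussian noise. *IEEE Transactions on Information Theory* 58.

Yin, Y. Q., Z. D. Bai, and P. R. Krishnaiah (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields* 78.
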